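\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\eps}{\epsilon}

\title{The Communication and Quantization Rates Needed to Approach the Secret Key Capacity of Almost Every Gaussian Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns secret key generation by $m$ terminals that observe scalar, jointly Gaussian sources with a nonsingular covariance matrix and positive key capacity. We determine the quantization rate and the public communication rate that each terminal needs in order to come within $\eps$ of capacity, up to an additive $O(\log\log\frac1\eps)$. The result holds for almost every Gaussian graphical model on any connected graph, and for every Markov tree. The converse needs neither restriction and allows unlimited interaction. In units of $\frac12\log\frac1\eps$, the admissible communication rates are the fractional vertex covers of a graph computed from the covariance matrix. For almost every covariance matrix, the least total communication is $\frac m4\log\frac1\eps+O(\log\log\frac1\eps)$. We also solve the noninteractive problem to the same accuracy for almost every model, and find open sets of sources on which interaction asymptotically halves the communication.
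\end{abstract}

\section{Introduction}
We consider $m$ terminals, each of which observes independent and identically distributed (iid) samples of one coordinate of a Gaussian vector. The terminals quantize their samples and then talk over a public channel. They wish to end up with a common secret key (SK) that is almost independent of the conversation. Three kinds of rates are involved: that of the key, those of the quantizers, and those of the public messages.

For finite alphabets, Csisz\'ar and Narayan~\cite{CN} found the SK capacity and asked how little communication suffices to attain it. Tyagi~\cite{Tyagi} characterized the minimum for two terminals. For more terminals, Mukherjee, Kashyap and Sankarasubramaniam~\cite{MKS} gave a lower bound and showed it to be tight for a class of hypergraph sources. Gohari and Anantharam~\cite{GA} treated terminals that must stay silent, and Chan~\cite{Chan} studied key agreement from compressed sources.

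The Gaussian SK capacity is due to Nitinawarat and Narayan~\cite{NN}. Their scheme approaches it by exchanging ever finer quantizations of all the sources, so that every rate tends to infinity. For two terminals, Watanabe and Oohama~\cite{WO} found the exact tradeoff between key rate and one-way communication, and Luzzi, Ling and Bloch~\cite{LLB} attained it with lattices. Liu, Cuff and Verd\'u~\cite{LCV} showed that interaction does not increase the maximum number of key bits per communicated bit for a Gaussian pair. Our starting point is the work of Vatedka and Kashyap~\cite{VK}, who placed a quantization constraint on every terminal of a Gaussian Markov tree. Their lattice scheme lets some terminals stay silent, and in the fine quantization limit it reaches capacity for some trees but not for others. This raises the Gaussian form of the question in~\cite{CN}: as the key rate approaches capacity, which rates must grow, and how fast?

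We answer this question for almost every nonsingular Gaussian graphical model on a connected graph, and for all Markov trees. Let $\eps$ be the gap to capacity and $L=\frac12\log\frac1\eps$. We associate a graph $\Gamma$ with the source. Up to $O(\log L)$, it is necessary and sufficient that every non-isolated vertex of $\Gamma$ quantize at rate $L$, and that the communication rates at the two ends of every edge add up to $L$. For almost every covariance matrix $\Gamma$ is complete, so each terminal must store $L$ bits per sample but need only transmit $L/2$. The same problem is solved for noninteractive communication, the setting of~\cite{VK}, for almost every model. There the total can be twice as large.

The main difficulty is that a strongly correlated group of terminals must decode as if it had pooled its samples, after exchanging only half of their digits. Cooperating decoders have been studied through the exchange of compressed observations~\cite{DS}, but quantizing and exchanging alone loses too much here. Our decoder also queries the likelihoods of a few candidates, each at the moment when it becomes plausible. It borrows the slicing of candidates by probability used in~\cite{HTW}, proportional betting~\cite{Kelly}, and a staircase arrangement of blocks as in~\cite{HU}. The converse starts from the conditional independence argument of~\cite{Tyagi,MKS}. It retains a leakage term that is discarded there, and this term gives the constraints inside a group. These constraints are akin to the fact that a Gaussian relay needs a link of infinite rate to achieve full cooperation~\cite{WBO}.

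\section{Notation and Definitions}
Logarithms are to base $2$. The set of terminals is $V=\{1,\dots,m\}$, with $m\ge2$. For $S\subset V$ we write $X_S=(X_i:i\in S)$ and $r(S)=\sum_{i\in S}r_i$. Positive constants denoted by $c$, and those implicit in $O(\cdot)$, depend only on the source and may change from line to line.

A \emph{fractional vertex cover} of a graph $\Gamma$ on $V$ is a vector $x\in[0,1]^V$ with $x_i+x_j\ge1$ on every edge. The least value of $x(V)$ is denoted by $\nu(\Gamma)$. The extreme points of the set of such covers have coordinates in $\{0,\frac12,1\}$. If $\Gamma$ is bipartite, they have coordinates in $\{0,1\}$, and $\nu(\Gamma)$ is the size of a largest matching~\cite{Sch}.

\section{Approaching the Secret Key Capacity of Gaussian Sources}
\subsection{The Problem}
Let $X=X_V$ be Gaussian with mean zero and nonsingular covariance $\Phi$, scaled to have unit variances. Put $J=\Phi^{-1}$, and let $G$ be the graph joining $i\ne j$ when $J_{ij}\neq0$. We assume throughout that $G$ is connected, since the capacity is otherwise zero. The source is a \emph{Markov tree} if $G$ is a tree. In that case its \emph{weakest edges} are those that minimize $I(X_i;X_j)$.

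Terminal $i$ observes $N$ iid samples $\bX_i$. It retains only a function of $\bX_i$ and of independent public randomness $\omega$, and this function takes at most $2^{NQ_i+o(N)}$ values. We allow $Q_i=\infty$, meaning no quantization. The terminals then broadcast messages $F=(F_1,F_2,\dots)$, whose number, speakers and lengths are fixed in advance. A message may depend on the speaker's retained data and private randomness, on $\omega$, and on earlier messages. Terminal $i$ sends at most $NR_i+o(N)$ bits in all. The protocol is \emph{noninteractive} if each terminal sends one message, which does not depend on the other messages.

A key rate $R_{\rm key}$ is achievable with $(Q,R)$ if, along a sequence of such protocols with $N\to\infty$, there is a random variable $K\in\mathcal K$ that every terminal can estimate with vanishing error probability, and
\[
\tfrac1N\log|\mathcal K|\to R_{\rm key},\qquad \log|\mathcal K|-H(K|F,\omega)\to0 .
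\]
For a partition $\cP$ of $V$, let $D_\cP(X)$ be the divergence of the law of $X$ from the product of the laws of $X_B$, $B\in\cP$. Thus $D_\cP(X)=\sum_{B\in\cP}h(X_B)-h(X)$. With no rate constraints, the SK capacity is~\cite{NN,CZ}
\begin{equation}
C=\min_{|\cP|\ge2}\frac{D_\cP(X)}{|\cP|-1}.\label{eq:C}
\end{equation}
We call $(Q,R)$ \emph{$\eps$-sufficient} if the key rate $C-\eps$ is achievable with it.

\subsection{The Rate Regions}
Fix a partition $\cP$ that attains the minimum in (\ref{eq:C}), and call its members \emph{groups}. For a group $B$ we always write $A=V\setminus B$. Let $\partial B$ be the set of terminals in $B$ that have a $G$-neighbour in $A$. These are the \emph{boundary} terminals. The log-likelihood ratio defining $D_\cP(X)$ is a constant plus a multiple of the quadratic form with matrix
\[
\Theta=\Phi^{-1}-\bigoplus_{B\in\cP}(\Phi_{BB})^{-1}.
\]
Let $\Gamma$ be the graph joining $i\ne j$ when $\Theta_{ij}\ne0$. Between groups, $\Theta_{ij}=J_{ij}$. Within a group, the Schur complement formula gives
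\begin{equation}
\Theta_{BB}=J_{BA}(J_{AA})^{-1}J_{AB}.\label{eq:schur}
\end{equation}
Hence the non-isolated vertices of $\Gamma$ are exactly the boundary terminals.

We say that the source is \emph{regular} if the minimizing partition is unique and any two boundary terminals of the same group are adjacent in $\Gamma$. This property is unaffected by scaling the coordinates. The following is proved in Appendix~\ref{app:part}.

\begin{proposition}\label{prop:generic}
For every connected graph $G$, Lebesgue-almost every positive definite matrix $J$ with graph $G$ defines a regular source.
\end{proposition}

Let $\cR(t)$ be the set of nonnegative pairs $(Q,R)$ such that
\[
Q_i\ge t\ \text{ for every boundary terminal } i,\qquad R_i+R_j\ge t\ \text{ for every edge $\{i,j\}$ of }\Gamma .
\]
Let $\cR_{\rm ni}(t)$ be the subset in which, in addition, $R_i\ge t$ for every boundary terminal $i$ whose group has at least two members. Recall that $L=\frac12\log\frac1\eps$. Our main results are as follows.

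\begin{theorem}\label{thm:main}
There is a constant $c$ such that the following hold for all sufficiently small $\eps$.
\begin{itemize}
\item[(a)] Every $\eps$-sufficient pair lies in $\cR(L-c)$.
\item[(b)] Suppose that the source is regular, or that it is a Markov tree and $\cP$ is obtained by deleting all the weakest edges. Then every pair in $\cR(L)$ becomes $\eps$-sufficient when $c\log L$ is added to each coordinate.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:ni}
For noninteractive protocols, statement (a) holds with $\cR_{\rm ni}$ in place of $\cR$. If the source is regular, so does the conclusion of (b).
\end{theorem}

Sec.~\ref{sec:scheme} proves the achievability statements, and Sec.~\ref{sec:conv} proves the converses. Minimizing the sum of the communication rates gives

\begin{corollary}\label{cor:sum}
Under the hypothesis of Theorem~\ref{thm:main}(b), the infimum of $R(V)$ over $\eps$-sufficient pairs is
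\[
\frac{\nu(\Gamma)}2\log\frac1\eps+O\Big(\log\log\frac1\eps\Big).
\]
For almost every covariance matrix, $\nu(\Gamma)=m/2$.
\end{corollary}

The last statement follows from Proposition~\ref{prop:generic}: if $G$ is complete and the source is regular, then $\Gamma$ is complete.

\section{Remarks on the Rate Regions}
\subsection{The Two-User Case}
For $m=2$, the conditions are $Q_1,Q_2\ge L$ and $R_1+R_2\ge L$. This agrees with the one-way tradeoff of~\cite{WO}, whose gap to capacity has order $2^{-2R}$. With $m$ terminals and total communication rate $R$, Corollary~\ref{cor:sum} gives a gap of $2^{-4R/m+O(\log R)}$ for almost every covariance matrix.

\subsection{Markov Trees}\label{sec:treeremark}
For a tree, $C$ is the mutual information of a weakest edge~\cite{CN,NN}. If $\cP$ is obtained by deleting a set of edges, then $D_\cP(X)$ is the sum of their mutual informations. Deleting all the weakest edges therefore gives a minimizing partition. Each component of $G-B$ is attached to just one vertex of the subtree $B$, so (\ref{eq:schur}) is diagonal. The edges of $\Gamma$ are thus the weakest edges, and $\nu(\Gamma)$ is the largest number of disjoint weakest edges.

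For a homogeneous chain the optimal total is about $\lfloor m/2\rfloor L$, whereas the scheme of~\cite{VK} has all $m-2$ inner vertices transmit at rates of about $L$ or more. Theorem~\ref{thm:main} also covers the four-vertex chain on which that scheme fails to reach capacity. There the optimal total is about $2L$.

\subsection{The Value of Interaction}
Suppose that $G$ is complete and the source is regular, and let $s$ be the number of groups with one member. By Theorem~\ref{thm:ni}, the least noninteractive total is $(m-s/2)L+O(\log L)$ if $s\neq1$, and $(m-1)L+O(\log L)$ if $s=1$. Interaction therefore lowers the leading term whenever some group has two or more members. If $s=0$, it halves the leading term. This happens on an open set of covariance matrices, for instance for two correlated pairs with weak, generic coupling between the pairs.

\subsection{What Is Not Proved}
We do not know whether Theorem~\ref{thm:main}(a) can be matched for sources that are neither regular nor trees, or whether the term $c\log L$ is needed. We make no claim about computational efficiency.

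\section{The Secret Key Generation Scheme}\label{sec:scheme}
Given $(Q,R)\in\cR(L)$, put $x_i=\min(R_i/L,1)$ for boundary terminals and $x_i=0$ for the others. This is a fractional vertex cover of $\Gamma$. Time sharing preserves the gap $\eps$, so it suffices to achieve communication rates $x_iL+O(\log L)$ when $x$ is an extreme point. We therefore fix a cover $x\in\{0,\frac12,1\}^V$ that vanishes off the boundary. Except in Sec.~\ref{sec:trees}, the source is assumed regular. The protocol has the following steps.
\begin{itemize}
\item \emph{Quantization:} Terminal $i$ stores a fine quantization $Y_i$. Only a coarser version $U_i$ will be shared.
\item \emph{Information reconciliation within a block:} Each block of $U_i$ is turned into a stream of bits. A group predicts the bits of the other groups with the help of a few short answers computed from the $Y_j$.
\item \emph{Information reconciliation across blocks:} Slepian--Wolf coding turns good prediction into low communication rates. The answers are carried inside messages that had to be sent anyway.
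\item \emph{Key generation:} The key is a hash of the shared data.
\end{itemize}

\subsection{Quantization}\label{sec:quant}
Let the block length $n$ be a large power of $4$, and put
\[
M=\log n,\qquad \Delta=M^{-4},\qquad \Delta_i=\Delta n^{-x_i},\qquad \kappa=M^7/n^2 .
\]
A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. Our quantizers divide $[-M,M]$ into equal cells and output the midpoint of the cell nearest to the sample. The stored variable $Y_i$ uses cells of length $\Delta/n$ at boundary terminals and $\Delta$ elsewhere. The variable $U_i$ uses cells of length $\Delta_i$, so it is a function of $Y_i$.

We analyse the \emph{truncated source}, which is $X$ conditioned on $[-M,M]^m$. The excluded event has negligible probability. Truncation therefore has a negligible effect on the law of $n$ samples, in total variation, and on the entropies of the quantized variables. Its effect on each $h(X_S)$ is also negligible, since the second moments change negligibly and the truncated marginal has negligible divergence from the Gaussian one. Single-letter entropies below refer to the truncated source unless stated otherwise. We use three elementary facts.
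\begin{itemize}
\item[(S1)] The logarithm of every marginal density has gradient $O(M)$ on its support.
\item[(S2)] $\Pr[U_A=u|X_B=z]$ depends only on $z_{\partial B}$. Its logarithm has gradient $O(M)$ and Hessian $O(M^2)$, being a difference of log-Laplace transforms of two measures on $[-M,M]^A$.
\item[(S3)] Two laws whose density ratio is $e^{O(\eta)}$, with $\eta\le1$, have divergence $O(\eta^2)$.
\end{itemize}

The rates are built from the following vector, which is constructed in Appendix~\ref{app:part}.

\begin{lemma}\label{lem:rho}
If the minimizing partition is unique, there is $\rho\in\R^V$ such that, for the untruncated source, $\rho(S)\le h(X_S)-C$ for all nonempty $S$, with equality exactly when $S$ is a group or $S=V$.
\end{lemma}

For each group $B$, let $e_B=\sum_{i\in B}\log\Delta_i-h(X_B|U_B,X_A)$, which is $O(M^{-3})$ by (S1). For $i\in B$ define
\[
r_i=\rho_i-\log\Delta_i+e_B/|B|+\kappa .
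\]
Then $r_i=x_i\log n+O(\log M)$, and $1\le r_i=O(M)$ for large $n$.

\begin{lemma}\label{lem:rates}
There is a constant $\gamma>0$ such that, for large $n$, every group $B$ and each $Z\in\{U_{\partial B},Y_{\partial B}\}$:
\begin{itemize}
\item[(i)] $r(S)\ge H(U_S|U_{B\setminus S})+\gamma$ for $\emptyset\ne S\subsetneq B$;
\item[(ii)] $r(S)\le H(U_S|Z)-\gamma$ for $\emptyset\ne S\subsetneq A$, and $r(A)=H(U_A|Z)+O(M^{-3})$;
\item[(iii)] $r(A)\ge H(U_A|Y_{\partial B})+\kappa/2$;
\item[(iv)] $H(U_V)-r(V)\ge C-O(\kappa)$.
\end{itemize}
\end{lemma}
\begin{proof}
By (S1) and (S2), up to errors $O(M^{-3})$,
\[
H(U_S)=h(X_S)-\sum_{i\in S}\log\Delta_i,\qquad H(U_S|Z)=h(X_S|X_B)-\sum_{i\in S}\log\Delta_i\quad(S\subset A).
\]
Lemma~\ref{lem:rho}, applied to $B$ and $B\setminus S$, now gives (i). Applied to $B$ and $B\cup S$, it gives (ii).

For (iii), the chain rule shows that
\[
H(U_A|X_B)=h(X_A|X_B)-h(X_A|U_A,X_B)\le h(X_A|X_B)-\sum_{B'\ne B}h(X_{B'}|U_{B'},X_{V\setminus B'}).
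\]
The right side is $r(A)-|A|\kappa$ up to a negligible term. Replacing $X_B$ by $Y_{\partial B}$ raises the left side by $O(n^{-2})$, by (S2) and (S3).

For (iv), up to a negligible term,
\[
H(U_V)-r(V)=C-m\kappa-h(X|U_V)+\sum_Bh(X_B|U_B,X_A)\ge C-m\kappa-\sum_BI(X_B;X_A|U_V).
\]
If $i\in B$, $j\in A$ and $J_{ij}\ne0$, then $\Delta_i\Delta_j\le1/n$. Expanding the quadratic form about the centre of a cell of $U_V$, we see that the density on that cell is within a factor $e^{O(1/n)}$ of one under which $X_B$ and $X_A$ are independent. By (S3), each mutual information is $O(n^{-2})$.
\end{proof}

\subsection{Information Reconciliation: Within a Block}
For quantized variables, boldface now denotes a block of $n$ samples. Each block has its own public random \emph{schedule} of $T=n^2$ independent slots. Slot $t$ has a speaker $\sigma_t$, equal to $i$ with probability $r_i/r(V)$, and a uniformly random function $\varphi_t$ from the speaker's block alphabet to $\{0,1\}$. The \emph{bit} of the slot is $z_t=\varphi_t(\bU_{\sigma_t})$. These bits are not transmitted directly. The block alphabets have size $2^{O(nM)}$, so, except with negligible probability, the map from each terminal's block to its bits is injective. We condition the schedule on this event.

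A \emph{decoder} for a set $S$ of terminals holds some side information before each slot. This includes the schedule and the earlier bits of $S$. Its \emph{cost} for $i\in S$ is the sum over $t$ of the conditional entropy of $z_t1\{\sigma_t=i\}$ given that side information, computed for the untruncated source.

\begin{proposition}\label{prop:in}
For $j\in B$, the decoder for $B\setminus\{j\}$ that knows $\bU_j$ has cost less than $(1-M^{-2})nr_i$ for each $i$.
\end{proposition}
\begin{proof}
Consider the first $\lfloor(1-2M^{-2})nr(V)\rfloor$ slots. Except with negligible probability, every nonempty $S\subset B\setminus\{j\}$ owns at least $n(r(S)-\gamma/2)$ of them. Single-letter log-probabilities are $O(M^2)$. Hence Lemma~\ref{lem:rates}(i), Hoeffding's inequality and the usual Slepian--Wolf union bound show that these bits and $\bU_j$ determine $\bU_B$ with negligible error probability. Charge one bit for each of these slots, and apply Fano's inequality to the later ones.
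\end{proof}

The next proposition is the heart of the scheme. Its proof is in Appendix~\ref{app:query}.

\begin{proposition}\label{prop:query}
Let $B$ be a group. In each of the following cases, there is a decoder for $A$ whose cost for every $i\in A$ is at most
\begin{equation}
\frac{r_i}{r(A)}\,nH(U_A|Z')+O\Big(\frac{M^5}{n}\Big).\label{eq:cost}
\end{equation}
\begin{itemize}
\item[(I)] $Z'\in\{U_{\partial B},Y_{\partial B}\}$, and the decoder knows $\bZ'$.
\item[(II)] $Z'=Y_{\partial B}$, and $x_j\ge\frac12$ for all $j\in\partial B$. The decoder knows $\bU_{\partial B}$, and between slots it receives \emph{answers} from the terminals $j\in\partial B$. An answer of $j$ is a function of $\bY_j$, $\bU_{\partial B}$, the schedule and the earlier bits of $A$, and the last three determine its length. The expected total length of the answers is $O(nM^{-3})$.
\end{itemize}
\end{proposition}

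In case (II), the shared data $U_{\partial B}$ alone guarantee only a loss of $O(1/n)$ per sample relative to $Y_{\partial B}$. The answers have vanishing rate, yet they reduce the loss to $O(M^5/n^2)$. When $Z'=Y_{\partial B}$, the bound (\ref{eq:cost}) is less than $nr_i$ by Lemma~\ref{lem:rates}(iii), because $n\kappa r_i/r(A)\ge cM^6/n$.

\subsection{Information Reconciliation: Across Blocks}
We use $N_3$ \emph{frames}, each made of $N_1$ rows of $N_2$ blocks. \emph{Stage} $s$ of a frame consists of slot $s-a$ of every block in row $a$, for all $a$ with $1\le s-a\le T$. For each of the $N_1+T-1$ stages, terminal $i$ computes a random hash of length $\lceil N_2nr_i\rceil$ of its bits in that stage.

The bits of a stage come from independent blocks, with at most $N_2$ from each slot number. A decoder that has recovered the earlier stages has the earlier bits of all these blocks. By the Slepian--Wolf theorem, it recovers the current bits of $i$ provided that its cost for $i$ is less than the available hash length divided by $N_2$. The error probability vanishes as $N_2\to\infty$ with the other parameters fixed.

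Suppose that the members of $B$ know $U_B$ and all the hashes of a frame. They can then recover $U_A$ in that frame by exchanging \emph{internal messages}, as follows.
\begin{itemize}
\item If $x_j\ge\frac12$ on $\partial B$, they use case (II), exchanging answers between stages. By the law of large numbers, the answers for each stage fit, with high probability, into a fixed length close to their mean.
\item Otherwise $x_j=0$ for some $j\in\partial B$. By regularity, $x=1$ on the rest of $\partial B$. So $j$ knows $Y_{\partial B}$ and decodes by case (I). By case (I) with $Z'=U_{\partial B}$ and Lemma~\ref{lem:rates}(ii), the other members need only $O(N_2nM^{-3})$ further hash bits per stage. Terminal $j$ computes and sends these.
\end{itemize}

The internal messages have rate $O(M^{-3})$. This is much larger than $\kappa$, so we cannot afford to subtract it from the key rate. The following protocol avoids doing so. Write $\mathbf a$ for the collection of all answers in one block.
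\begin{enumerate}
\item All hashes are published, except that in frames $2,\dots,N_3$ each terminal withholds a fraction $M^{-2}$ of each hash.
\item By Proposition~\ref{prop:in}, every terminal recovers $U_B$ for its own group $B$ in all frames. It can then compute the strings withheld by the members of $B$.
\item The frames $f=1,\dots,N_3$ are processed in order. Inductively, everyone knows the complete hashes of frame $f$. Each group decodes frame $f$ as above. Terminal $j$ transmits its internal messages by adding them modulo $2$ to successive portions of its withheld string for frame $f+1$, and finally sends the unused portion. That string has rate at least about $M^{-2}$, so it is long enough. In the last frame, internal messages are sent directly.
\item Before the next frame is started, the groups in turn publish Slepian--Wolf hashes of their answers, using $H(\mathbf a|\bU_V,\omega)+o(1)$ bits per block in all. Since everyone knows $U_V$ in frame $f$, everyone learns the answers. Everyone can now compute all internal messages of frame $f$ and subtract them, obtaining the withheld strings of frame $f+1$.
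\end{enumerate}
We fix hash functions for which the error probability vanishes. The only public randomness left is the schedules.

\subsection{Secret Key Generation and the Achievable Rates}\label{sec:key}
We use privacy amplification in the following form~\cite[Lemma 4.5]{NN}. Consider $k$ iid copies of a pair $(W,D)$ with $W$ finite-valued, and any jointly distributed message of at most $k\beta$ bits. For each positive rate below $H(W|D)-\beta$, there is a function $K$ of $W^k$ of that rate such that $\log|\mathcal K|-H(K|D^k,\text{message})\to0$.

Take $W=(\bU_V,\mathbf a)$, which all terminals have recovered, and let $D$ be the schedule. When $N_1$ and $N_3$ are large, the number of public bits per block is arbitrarily close to $nr(V)+H(\mathbf a|\bU_V,\omega)$. Since
\[
H(W|D)=nH(U_V)+H(\mathbf a|\bU_V,\omega)
\]
for the untruncated source, the contribution of the answers cancels. Lemma~\ref{lem:rates}(iv) gives a key rate of $C-O(M^7/n^2)$. This exceeds $C-\eps$ for some $n$ with $\log n=L+O(\log L)$.

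Terminal $i$ communicates at rate $r_i+O(1)=x_iL+O(\log L)$. Its quantization rate is $L+O(\log L)$ if it is a boundary terminal, and $O(\log L)$ otherwise. This proves Theorem~\ref{thm:main}(b) for regular sources.

For Theorem~\ref{thm:ni}, we may also assume that $x_j=1$ at every boundary terminal of a group with at least two members, since these equalities define a face of the set of covers. Each terminal publishes one random hash of its samples of $U_i$, at rate $r_i$. By Lemma~\ref{lem:rates}(i), each member of $B$ recovers $U_B$. It then knows $Y_{\partial B}$, either because $Y_{\partial B}=U_{\partial B}$ or because it is alone in $B$. Parts (ii) and (iii) give $r(S)>H(U_S|U_{A\setminus S},Y_{\partial B})$ for all nonempty $S\subset A$, with a margin that survives untruncation. So it recovers $U_A$ too. Privacy amplification and part (iv) finish the proof. \qed

\subsection{Markov Trees}\label{sec:trees}
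A tree may have several minimizing partitions, so it needs a separate argument. We keep the quantizers of Sec.~\ref{sec:quant}. As $\Gamma$ is bipartite, we may take $x\in\{0,1\}^V$. Orient each edge of $G$ as $v\to u$, choosing $x_v=1$ if the edge is weakest. Put $C'=C-\kappa$. By (S1) and (S3), quantization lowers the mutual information by $O(n^{-2})$ on a weakest edge and by $o(1)$ on any other. Hence, for large $n$,
\begin{equation}
I(U_v;Y_u|D)\ge C'\quad\text{for every edge }v\to u,\label{eq:inv}
\end{equation}
where $D$ denotes the public information, initially empty. In what follows, all quantities are per source sample, and relations hold up to errors that can be made arbitrarily small.

We treat the terminals one at a time. Terminal $s$ publishes a random hash $F$ of a long string of copies of $U_s$, at rate $(H(U_s|D)-C')^+$. For any finite list of source variables $W$, random binning gives a hash for which $H(F|W,D)$ is the smaller of this rate and $H(U_s|W,D)$. Equivalently,
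\[
I(F;W|D)=\big(I(U_s;W|D)-C'\big)^+ .
\]
Let $a_1,a_2,a_3$ be the values of $I(U_s;W|D)$ for $W=U_v$, $Y_u$ and $(U_v,Y_u)$. Then
\[
I(U_v;Y_u|D,F)=I(U_v;Y_u|D)-(a_1-C')^+-(a_2-C')^++(a_3-C')^+ .
\]
If $\min(a_1,a_2)\le C'$, this is at least $I(U_v;Y_u|D)$, since $a_3\ge\max(a_1,a_2)$. Otherwise it equals $I(U_v;Y_u|U_s,D)+C'$. Thus (\ref{eq:inv}) survives when $F$ is added to $D$. We regard the long string as one letter of a new iid source, and pass to the next terminal.

At the end, $H(U_v|D)\le C'$ for all $v$. With (\ref{eq:inv}), this gives $H(U_v|Y_u,D)=0$, so a message of arbitrarily small rate lets $u$ recover $U_v$. Let $Z_u$ consist of $U_u$ and the variables that $u$ has recovered. On each edge, $I(Z_u;Z_v|D)\ge H(U_v|D)\ge C'$. The parts of any partition $\mathcal Q$ can be ordered so that each part after the first is adjacent to an earlier one. The chain rule then gives $D_{\mathcal Q}(Z|D)\ge(|\mathcal Q|-1)C'$. By the omniscience scheme of~\cite{CN} and the partition formula of~\cite{CZ}, applied conditionally on $D$, a key of rate $C'$ is achievable with further communication at most $H(Z_V|D)\le mC$.

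Terminal $i$ has sent at most $H(U_i)+O(1)\le x_i\log n+O(\log M)$ bits per sample. Choosing $n$ as before completes the proof of Theorem~\ref{thm:main}(b). \qed

\section{The Converse}\label{sec:conv}
Call a probability density on $\R^N\times\R^N$ \emph{$a$-rectangular} if it has the form $f(\mathbf x)g(\mathbf y)e^{a\langle \mathbf x,\mathbf y\rangle}$ with $f,g\ge0$. Rectangular laws with different coefficients can be close only if they are highly concentrated. The following form of this statement is proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Let $a\ne b$, and let $\bX,\bY$ be random vectors in $\R^N$, each coordinate of which is standard Gaussian. Suppose that their conditional law $P_W$ given a random variable $W$ is $a$-rectangular, and that $\E D(P_W\|P'_W)\le N\delta$ for some $b$-rectangular laws $P'_W$. Then
\[
h(\bX|\bY,W)+h(\bY|\bX,W)\le N\big(\tfrac12\log\delta+c_{a,b}\big),
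\]
where $c_{a,b}$ depends only on $a$ and $b$.
\end{lemma}

Consider protocols of key rate $C-\eps$. Everything below is conditioned on $\omega$, which we suppress. Choose a terminal $i$, and append its key estimate $K_i$ to $F$ as a last message. Call the resulting sequence $\Pi$, and let $s_t$ be the speaker of $\Pi_t$. Given $\Pi^{t-1}$, the message $\Pi_t$ depends on the sources only through $\bX_{s_t}$. Revealing it therefore lowers $D_\cP$ by
\[
\sum_BI(\Pi_t;\bX_B|\Pi^{t-1})-I(\Pi_t;\bX_V|\Pi^{t-1})=\sum_{B\not\ni s_t}I(\Pi_t;\bX_B|\Pi^{t-1}).
\]
Summing over $t$, we obtain
\begin{equation}
D_\cP(\bX_V)=D_\cP(\bX_V|\Pi)+\sum_B\Lambda_B,\qquad \Lambda_B:=\sum_{t:\,s_t\notin B}I(\Pi_t;\bX_B|\Pi^{t-1}).\label{eq:id}
\end{equation}
If $i\notin B$ and $l\in B$, then $K_i$ and $K_l$ are independent given $(\bX_B,F)$. Secrecy and Fano's inequality give
\begin{equation}
\Lambda_B\ge I(K_i;\bX_B|F)\ge I(K_i;K_l|F)\ge N(C-\eps)-o(N).\label{eq:fano}
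\end{equation}
The left side of (\ref{eq:id}) is $(|\cP|-1)NC$. So, for the group $B$ that contains $i$ and for large $N$,
\begin{equation}
I(\bX_B;\bX_A|\Pi)+\Lambda_B\le mN\eps .\label{eq:small}
\end{equation}

\subsection{Communication Rates}
Let $\{i,j\}$ be an edge of $\Gamma$, and put $W=(\Pi,\bX_{V\setminus\{i,j\}})$. The probability of a transcript given the sources is a product of functions of the individual $\bX_l$. Hence the law $P_W$ of $(\bX_i,\bX_j)$ given $W$ is $(-J_{ij})$-rectangular.

If $j\notin B$, let $P'_W$ be the product of the two marginals of $P_W$. It is $0$-rectangular, and the expected divergence is $I(\bX_i;\bX_j|W)\le mN\eps$ by (\ref{eq:small}).

If $j\in B$, consider the law under which the messages from outside $B$ ignore the sources:
\[
P'(\mathbf x_B,\pi)=p(\mathbf x_B)\prod_{t:\,s_t\in B}P(\pi_t|\mathbf x_{s_t},\pi^{t-1})\prod_{t:\,s_t\notin B}P(\pi_t|\pi^{t-1}).
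\]
The true law of $(\bX_B,\Pi)$ has divergence exactly $\Lambda_B$ from $P'$. By the chain rule and (\ref{eq:small}),
\[
\E D\big(P_{\bX_B|\bX_A,\Pi}\,\big\|\,P'_{\bX_B|\Pi}\big)\le I(\bX_B;\bX_A|\Pi)+\Lambda_B\le mN\eps .
\]
Condition both laws on $\bX_{B\setminus\{i,j\}}$, which does not increase the expected divergence. The first becomes $P_W$. The second becomes rectangular with coefficient $-((\Phi_{BB})^{-1})_{ij}$.

In both cases the two coefficients differ by $\Theta_{ij}\ne0$, and Lemma~\ref{lem:rigid} gives
\begin{equation}
h(\bX_i|\bX_{V\setminus i},\Pi)+h(\bX_j|\bX_{V\setminus j},\Pi)\le N(c-L).\label{eq:hh}
\end{equation}
Given $\bX_{V\setminus l}$ and the past, only the messages of $l$ carry information about $\bX_l$. Thus $I(\bX_l;\Pi|\bX_{V\setminus l})\le N(R_l+C)+o(N)$. Since $h(X_l|X_{V\setminus l})$ is finite, (\ref{eq:hh}) yields $R_i+R_j\ge L-c$.

\subsection{Quantization Rates and Noninteractive Protocols}
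Let $i\in\partial B$, and choose $j\in A$ with $J_{ij}\neq0$. Let $Z$ be the data retained by $i$, and let $\bX'_V$ be the source in which $Z$ replaces $\bX_i$. The protocol can be run on $\bX'_V$, so (\ref{eq:id}) and (\ref{eq:fano}) give $D_\cP(\bX'_V)\ge(|\cP|-1)N(C-\eps)-o(N)$. Therefore
\[
I(\bX_i;\bX_j|Z,\bX_{V\setminus\{i,j\}})\le I(\bX_i;\bX_A|Z,\bX_{B\setminus i})=D_\cP(\bX_V)-D_\cP(\bX'_V)\le mN\eps .
\]
Lemma~\ref{lem:rigid} with $b=0$ gives (\ref{eq:hh}) with $Z$ in place of $\Pi$. Conditioning on $Z$ lowers the first entropy by at most $NQ_i+o(N)$ and leaves the second unchanged. Hence $Q_i\ge L-c$, and Theorem~\ref{thm:main}(a) is proved.

If the protocol is noninteractive and $|B|\ge2$, take $Z$ to be the message of $i$ instead. The other terminals can still compute their key estimates when the protocol is run on $\bX'_V$. Every group contains such a terminal, which is all that (\ref{eq:id}) and (\ref{eq:fano}) require. The same argument gives $R_i\ge L-c$ and completes the proof of Theorem~\ref{thm:ni}. \qed

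\appendices
\section{Minimizing Partitions}\label{app:part}
Let $f(S)=h(X_S)-C$ for nonempty $S$, and let $\hat f(S)$ be the minimum of $\sum_{S'\in\mathcal Q}f(S')$ over all partitions $\mathcal Q$ of $S$, with $\hat f(\emptyset)=0$. We use two standard consequences of the submodularity of entropy. First, the Dilworth truncation $\hat f$ is submodular. So, for each $S$, there is a \emph{base} (a vector $\rho$ with $\rho(S')\le\hat f(S')$ for all $S'$ and $\rho(V)=\hat f(V)$) such that $\rho(S)=\hat f(S)$~\cite[Chs.~44 and 48]{Sch}. Second, the partitions attaining $\hat f(V)$ are closed under taking the coarsest common refinement~\cite{Nar}. By (\ref{eq:C}), $\hat f(V)=f(V)$, and these partitions are $\{V\}$ and the minimizers in (\ref{eq:C}).

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
Every base satisfies $\rho(S)\le f(S)$. Since $\sum_{B\in\cP}f(B)=f(V)=\rho(V)$, equality holds for every group. Let $S$ be any other nonempty proper subset. By uniqueness, $f(S)+\hat f(V\setminus S)>f(V)$. A base with $\rho(V\setminus S)=\hat f(V\setminus S)$ therefore has $\rho(S)<f(S)$. The average of these bases over all such $S$ has the required properties. If there is no such $S$, any base will do.
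\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The positive definite matrices that vanish on the non-edges of $G$ form an open convex set in the space of diagonal and edge entries. A nonzero analytic function on this set vanishes only on a null set. Each $D_\cP$ is analytic. If $J=I+tE$, where $E$ has zero diagonal, expansion of the log-determinants gives
\[
D_\cP(X)=\frac{t^2\log e}{2}\sum_{\{i,j\}\text{ cut by }\cP}E_{ij}^2+O(t^3).
\]
Every partition in (\ref{eq:C}) cuts an edge. Partitions of different sizes therefore give different functions $D_\cP/(|\cP|-1)$. If there are two minimizers, taking their common refinement shows that there are two of different sizes. Hence the minimizer is unique almost everywhere.

When it is unique, the complement $A$ of each group $B$ is connected in $G$. Otherwise, write $A=A_1\cup A_2$ with no edges between the parts. Conditional independence and Lemma~\ref{lem:rho} would give
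\[
\rho(A)=h(X_A|X_B)=h(X_{A_1}|X_B)+h(X_{A_2}|X_B)>\rho(A_1)+\rho(A_2),
\]
which is absurd. Any two distinct $i,j\in\partial B$ are thus joined by a path whose inner vertices form a nonempty subset of $A$. The $(i,j)$ entry of (\ref{eq:schur}) is a rational function of $J$. It is nonzero when the edges of this path have small nonzero weights and all other edges have weight zero. It is therefore nonzero almost everywhere. There are finitely many triples $(B,i,j)$, so the proposition follows.
\end{proof}

\section{Technical Proofs}
\subsection{Proof of Proposition~\ref{prop:query}}\label{app:query}
Let $Z$ be the variable known to the decoder: $Z=Z'$ in case (I), and $Z=U_{\partial B}$ in case (II). A conditional entropy is at most the expected logarithmic loss of any predictor, so we construct a predictor of the bits. Its loss will always be bounded by a polynomial in $n$. We may therefore compute the expected loss for the truncated source and the unconditioned schedule.

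\emph{Step 1: A product approximation to the likelihood.}
Fix the value of $Z$ in one sample. Let $w$ be the conditional law of $U_A$, and let $g(u,y)=\Pr[U_A=u|Z'=y]/w(u)$. In case (II), the cell of $Z$ has sides at most $\Delta/\sqrt n$, and the cells of $Z'$ have sides $\Delta/n$. By (S2) and Taylor's theorem, $g=1+O(M\Delta/\sqrt n)$, and $\ln g(u,y)$ is within $O(M\Delta/n)$ of an affine function of $y$. Hence there is a function
\[
\hat g(u,y)=\alpha(u)\exp\Big(\sum_{j\in\partial B}\beta_j(u)y_j\Big),\qquad \beta_j(u)=O(M),
\]
with $\alpha(u)$ chosen as a normalizing factor, such that
\begin{equation}
\E\hat g(u,Z')=\E g(u,Z')=1,\qquad |g-1|\le n^{-1/2},\qquad|\hat g-g|\le n^{-1}.\label{eq:g}
\end{equation}
In case (I), take $\hat g=g=1$.

Now condition on the block $\bZ$; the samples remain independent. A \emph{candidate} $\bu$ is a possible value of $\bU:=\bU_A$. Let $w(\bu)$, $\bg(\bu)$ and $\hat\bg(\bu)$ be the products over the block of the single-letter quantities, the last two evaluated at $\bZ'$. Then $\pi=w\bg$ is the posterior law of $\bU$ given $\bZ'$, and $v=w\hat\bg$ approximates it. For each candidate $\bu$ and each set $\mathcal S$ of candidates,
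\begin{gather}
\E\hat\bg(\bu)=1,\qquad \E[\bg(\bu)\hat\bg(\bu)]=O(1),\qquad \E(\hat\bg(\bu)-\bg(\bu))^2=O(1/n),\label{eq:mom}\\
\operatorname{Var}\pi(\mathcal S)\le w(\mathcal S)/n,\qquad \E\log\frac{\pi(\bU)}{v(\bU)}=O(1/n).\label{eq:var}
\end{gather}
To verify (\ref{eq:mom}), write $\E g^2=a_t$, $\E g\hat g=a_t(1+\eta_t)$ and $\E\hat g^2=a_t(1+2\eta_t+\zeta_t)$ in sample $t$. By (\ref{eq:g}), $1\le a_t\le1+1/n$, $\eta_t=O(n^{-3/2})$ and $\zeta_t=O(n^{-2})$. This gives the second claim. The third expectation equals
\[
\prod_ta_t\cdot\Big(\prod_t(1+2\eta_t+\zeta_t)-2\prod_t(1+\eta_t)+1\Big),
\]
in which the terms linear in $\eta_t$ cancel and the rest is $O(1/n)$.

For (\ref{eq:var}), the maximal correlation of $U_A$ and $Z'$ in one sample is at most $n^{-1/2}$, by (\ref{eq:g}). The maximal correlation of a product of independent pairs is the largest of the individual ones~\cite{Wit}, and this gives the variance bound. The last expectation is a sum of $n$ averaged divergences between the laws with densities $g$ and $\hat g$ relative to that of $Z'$. Each is $O(n^{-2})$ by (S3).

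To \emph{query} $\bu$, the decoder asks each $j\in\partial B$ for the sum of $\beta_j(u)y_j$ over the $n$ samples, rounded to accuracy $n^{-4}$. Each answer takes $O(M)$ bits. Together they determine $v(\bu)$ up to a factor $1+O(n^{-4})$. In case (I) no queries are needed.

\emph{Step 2: Separation of the candidates.}
Put $\gamma'=\gamma/20$, $\tau=M^4/n$ and $k_0=\lfloor n(r(A)-2\gamma')\rfloor$. Call $\bu$ \emph{typical} if
\[
|\log w(\bu)+nr(A)|\le\gamma'n\quad\text{and}\quad w(\bu_S)\le2^{-n(r(S)+\gamma/2)}\ \text{ for }\emptyset\ne S\subsetneq A,
\]
where $w(\bu_S)$ is the marginal probability. By Lemma~\ref{lem:rates}(ii) and Hoeffding's inequality, $\bU$ is typical except with negligible probability, on averaging over $\bZ$. The \emph{level} of a typical candidate is $k(\bu)=\lfloor\log(\tau/w(\bu))\rfloor$. It lies between $k_0$ and $n(r(A)+\gamma')$.

Condition on which slots belong to $A$, and renumber them $1,\dots,T'$. Their speakers are iid with probabilities $r_i/r(A)$. We may assume that $T'$ exceeds every level, since this fails with negligible probability. A candidate \emph{survives} $k$ slots if it would have produced the first $k$ bits. Let $\cE$ be the event that $\bU$ is typical and that any two distinct typical candidates surviving $k_0$ slots differ in the component of every terminal of $A$.

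We claim that $\cE$ fails with negligible probability. Except with negligible probability, each nonempty $S\subset A$ owns at least $n(r(S)-3\gamma')$ of the first $k_0$ slots. Fix such speakers, a typical $\bU$, and $\emptyset\ne S\subsetneq A$. At most $2^{n(r(A\setminus S)+\gamma'-\gamma/2)}$ typical candidates share a given value on $S$. One that agrees with $\bU$ exactly on $S$ survives with probability at most $2^{-n(r(A\setminus S)-3\gamma')}$. The expected number of such survivors is at most $2^{-6\gamma'n}$.

Next consider pairs that agree exactly on $S$, with both members differing from $\bU$ in every component. The expected number of surviving first members is at most $2^{n(r(A)+\gamma')-k_0}\le2^{3\gamma'n+1}$. Given that the first survives, the expected number of surviving partners is again at most $2^{-6\gamma'n}$. A union bound proves the claim.

\emph{Step 3: The predictor.}
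Let $\cT_k$ be the set of typical candidates of level $k$, and put
\[
p_k=w(\cT_k),\qquad t_k=\tau+\sum_{l\ge k}p_l .
\]
Since $p_k/t_k\le\ln(t_k/t_{k+1})$, we have
\begin{equation}
\sum_kp_k/t_k=O(M).\label{eq:harm}
\end{equation}
After slot $k\ge k_0$, the decoder lists the members of $\cT_k$ that have survived $k$ slots. If two candidates listed so far share a component, it stops querying and predicts $\frac12$ from then on. This does not happen on $\cE$. Otherwise it queries the new list $\mathcal L_k$.

At most $m$ queried candidates share a component with $\bU$. Any other candidate is listed with probability at most $2^{-k(\bu)}\le2w(\bu)/\tau$. For every source realization, the expected number of queries is thus at most $m+2/\tau$. Conditioning the schedule at most doubles this bound. The expected length of the answers is therefore $O(M/\tau)=O(nM^{-3})$.

We describe the predictions through a gambler who starts with one unit of cash. Put $\mu_k=2^kv(\mathcal L_k)$. After slot $k$, the gambler opens an account for each $\bu\in\mathcal L_k$ and moves into it a fraction
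\[
\frac{2^kv(\bu)}{\mu_k+t_{k+1}}
\]
of the cash held at the start of this step. In every later slot, the whole account is staked at even odds on the bit that $\bu$ would produce. Cash is not staked, and it remains positive. If the total wealth is $\mathcal W$ and would become $\mathcal W_z$ on seeing the bit $z$, then $\mathcal W_0+\mathcal W_1=2\mathcal W$. The predictor assigns probability $\mathcal W_z/(2\mathcal W)$ to $z$. Its total loss is $T'$ minus the logarithm of the final wealth.

On $\cE$, the account of $\bU$ opens after slot $k^*=k(\bU)$ with the amount
\[
\frac{2^{k^*}v(\bU)}{t_{k_0}}\prod_{k=k_0}^{k^*}\frac{t_k}{\mu_k+t_{k+1}},
\]
and it doubles in every later slot. The total loss on $\cE$ is therefore at most
\begin{equation}
-\log v(\bU)+\log(1+\tau)+\sum_{k=k_0}^{k^*}\log\Big(1+\frac{\mu_k-p_k}{t_k}\Big).\label{eq:loss}
\end{equation}
The actual predictor uses the rounded values of $v$, and mixes each prediction with a fair coin using weight $n^{-4}$. These changes add $O(n^{-2})$ to (\ref{eq:loss}) and bound the loss in each slot by $O(M)$.

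\emph{Step 4: The expected loss.}
On $\cE$, we may replace $\mu_k$ by $\mu'_k$, which counts only $\bU$ and those survivors in $\cT_k$ that differ from it in every component. We then use $\ln(1+y)\le y$, and take the sum to be zero if $\bU$ is not typical. The resulting expression is always bounded below by minus a polynomial in $n$. So we can take its expectation without restricting to $\cE$, at negligible cost. Averaging over the schedule, with the sources fixed,
\[
\E\mu'_k\le v(\cT_k)+1\{k=k^*\}\,\tau\hat\bg(\bU).
\]
By (\ref{eq:mom}) and (\ref{eq:harm}), the last term contributes at most a constant times
\[
\tau\sum_k\sum_{\bu\in\cT_k}\frac{w(\bu)\,\E[\bg(\bu)\hat\bg(\bu)]}{t_k}=O(\tau M)=O(M^5/n).
\]
For the rest, write $v_k=v(\cT_k)$, $\pi_k=\pi(\cT_k)$ and $d_k=\sum_{l\ge k}(\pi_l-p_l)$. Given $\bZ'$, the probability that $\bU$ is typical with $k^*\ge k$ is $t_k-\tau+d_k$. Since $\E v_k=p_k$, the remaining contribution is $\log e$ times
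\[
\sum_k\frac{\E[(v_k-p_k)d_k]}{t_k}=\sum_k\frac{\E[(v_k-\pi_k)d_k]}{t_k}+\sum_k\frac{\E[(d_k-d_{k+1})d_k]}{t_k}.
\]
By (\ref{eq:mom}) and Minkowski's inequality, $\|v_k-\pi_k\|_2=O(p_k/\sqrt n)$. By (\ref{eq:var}), $\|d_k\|_2\le1/\sqrt n$. So the first sum on the right is $O(M/n)$. For the second, use $2(d_k-d_{k+1})d_k=d_k^2-d_{k+1}^2+(\pi_k-p_k)^2$ and sum by parts. Twice that sum equals
\[
\frac{\E d_{k_0}^2}{t_{k_0}}+\sum_k\frac{p_k\,\E d_{k+1}^2}{t_kt_{k+1}}+\sum_k\frac{\E(\pi_k-p_k)^2}{t_k}\le\frac1n\Big(1+2\sum_k\frac{p_k}{t_k}\Big)=O(M/n),
\]
again by (\ref{eq:var}). Finally, averaging over $\bZ$ as well, (\ref{eq:var}) gives $\E[-\log v(\bU)]=nH(U_A|Z')+O(1/n)$. The expected total loss is thus at most $nH(U_A|Z')+O(M^5/n)$.

\emph{Step 5: Dividing the loss among the speakers.}
In each of the first $k_0$ slots the loss is one bit, whoever speaks. The event $\cE$ is determined by the sources and these slots. On $\cE$, the distinct members of the set formed by $\bU$ and the account holders differ in every component. In any later slot, the bits that they would produce are therefore independent fair coins, whoever speaks. So, on $\cE$ and given the sources and the past, the loss in a slot is independent of its speaker. Terminal $i$ thus accounts for a fraction $r_i/r(A)$ of the expected loss, up to a negligible term. This proves (\ref{eq:cost}). \qed

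\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
Here constants depend only on $a$ and $b$. First let $N=1$. It suffices to show that $h(X,Y|W)\le\frac12\log\delta+c$. Adjoin $(\lfloor X\rfloor,\lfloor Y\rfloor)$ to $W$. This lowers the entropy by at most a constant and does not increase the expected divergence. Restriction to a square and translation preserve rectangularity, so we may assume that both laws live on $[0,1)^2$.

Fix $W$, and write $p=f(x)g(y)e^{axy}$ and $p'$ for the two densities. Let $\lambda_1,\lambda_2$ be the probability measures with densities proportional to $f,g$. Then $P_W$ is within constant factors of $\lambda_1\times\lambda_2$. On the set where $p>0$, we can write $\sqrt{p'/p}=\alpha(x)\beta(y)/k(x,y)$, with $k(x,y)=e^{(a-b)xy/2}$. Since divergence dominates squared Hellinger distance,
\[
D(P_W\|P'_W)\ge\int\big(\sqrt{p'/p}-1\big)^2dP_W\ge c\,\|k-\alpha\beta\|^2,
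\]
where the norm is that of $L^2(\lambda_1\times\lambda_2)$. Thus the kernel $k$ is close to one of rank at most one.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $k$. For independent $x,x'\sim\lambda_1$ and $y,y'\sim\lambda_2$,
\[
\E\big(k(x,y)k(x',y')-k(x,y')k(x',y)\big)^2=4\sum_{l<l'}s_l^2s_{l'}^2\le4\|k\|^2\sum_{l\ge2}s_l^2\le c\,\|k-\alpha\beta\|^2 .
\]
The determinant on the left equals $k(x,y')k(x',y)(e^{(a-b)(x-x')(y-y')/2}-1)$, whose magnitude is at least $c|x-x'||y-y'|$. Hence the product of the variances of $\lambda_1$ and $\lambda_2$ is at most $cD(P_W\|P'_W)$. The same then holds for the two variances under $P_W$. The Gaussian maximum entropy bound gives $h(P_W)\le\frac12\log D(P_W\|P'_W)+c$, and Jensen's inequality finishes the case $N=1$.

For general $N$, we use the conditioning $W_t=(W,X_{<t},Y_{>t})$ of Kaspi~\cite{Kaspi}, where subscripts now index coordinates. Under any rectangular law, the density given $W_t$ factors into a function of $x_{\ge t}$, a function of $y_{\le t}$, and the exponential term in $x_ty_t$. So, given $W_t$, the variables $X_{>t}-X_t-Y_t-Y_{<t}$ form a Markov chain, and $(X_t,Y_t)$ is rectangular with the same coefficient. In particular,
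\[
h(\bX|\bY,W)+h(\bY|\bX,W)=\sum_t\big(h(X_t|Y_t,W_t)+h(Y_t|X_t,W_t)\big).
\]
The law $P(x_t|W_t)P'(y_t|x_t,W_t)$ is $b$-rectangular. Let $\delta_t$ be the expected divergence of $P(x_t,y_t|W_t)$ from it. By the Markov property under both laws,
\[
\delta_t=\E D\big(P_{Y_t|\bX,Y_{>t},W}\,\big\|\,P'_{Y_t|\bX,Y_{>t},W}\big),
\]
and the chain rule gives $\sum_t\delta_t\le N\delta$. Applying the case $N=1$ to each $t$ and using the concavity of the logarithm proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{Tyagi} H.~Tyagi, ``Common information and secret key capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{MKS} M.~Mukherjee, N.~Kashyap, and Y.~Sankarasubramaniam, ``On the public communication needed to achieve SK capacity in the multiterminal source model,'' arXiv:1507.02874.
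\bibitem{GA} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key agreement of multiple terminals, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{Chan} C.~Chan, ``Compressed secret key agreement: Maximizing multivariate mutual information per bit,'' arXiv:1706.04295.
\bibitem{NN} S.~Nitinawarat and P.~Narayan, ``Secret key generation for correlated Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{WO} S.~Watanabe and Y.~Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' arXiv:1001.3705.
\bibitem{LLB} L.~Luzzi, C.~Ling, and M.~R. Bloch, ``Optimal rate-limited secret key generation from Gaussian sources using lattices,'' arXiv:2206.10443.
\bibitem{LCV} J.~Liu, P.~Cuff, and S.~Verd\'u, ``Secret key generation with limited interaction,'' arXiv:1601.00899.
\bibitem{VK} S.~Vatedka and N.~Kashyap, ``A lattice coding scheme for secret key generation from Gaussian Markov tree sources,'' arXiv:1601.05868.
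\bibitem{DS} R.~Dabora and S.~D. Servetto, ``Broadcast channels with cooperating decoders,'' arXiv:cs/0505032.
\bibitem{HTW} M.~Hayashi, H.~Tyagi, and S.~Watanabe, ``Secret key agreement: General capacity and second-order asymptotics,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{Kelly} J.~L. Kelly, Jr., ``A new interpretation of information rate,'' \emph{Bell Syst. Tech. J.}, vol.~35, 1956.
\bibitem{HU} S.~H. Hassani and R.~Urbanke, ``Universal polar codes,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{WBO} X.~Wu, L.~P. Barnes, and A.~\"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Sch} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{CZ} C.~Chan and L.~Zheng, ``Mutual dependence for secret key agreement,'' in \emph{Proc. CISS}, 2010.
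\bibitem{Nar} H.~Narayanan, ``The principal lattice of partitions of a submodular function,'' \emph{Linear Algebra Appl.}, vol.~144, 1991.
\bibitem{Wit} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
\bibitem{Kaspi} A.~H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\end{thebibliography}

\end{document}
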